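\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The Price of Convexity in System Level Control of the\\ Diffusion Equation at Finite Communication Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Ht$ state feedback problem for the diffusion equation on the unit circle is studied when information travels at a finite speed $c$. A recent system level formulation makes this constraint convex once an auxiliary filter is fixed. It is shown that a filter of first order in time gives a feasible problem if and only if it is the diffusion operator plus a constant $a>0$. For large $c$, the resulting cost is compared with the optimal cost over all policies of speed $c$, including nonlinear and time-varying ones, which is determined through order $c^{-2}$. To leading order, a fixed $a$ loses $a^2/(\pi c)$, and optimizing over $a$ still loses $2\alpha\|k\|^2/c^2$, where $\alpha$ is the diffusivity and $k$ is the kernel of the Linear Quadratic Regulator (LQR). A speed-dependent filter with memory, obtained from a least-squares problem, reduces the loss to $O(c^{-3})$.
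\end{abstract}

\section{Introduction}

In a spatially distributed controller, a measurement reaches a distant actuator only after a delay that grows with distance. If messages travel at least as fast as disturbances do, optimal design under this constraint is convex \cite{BV,RL}, and $\Ht$ design methods are available \cite{VBB,FJ,LD}. Diffusion spreads at infinite speed, so no finite communication speed meets this condition. Subcontrollers can then signal through the plant, and linear policies cannot be assumed optimal \cite{Wit}.

\emph{System Level Synthesis} (SLS) \cite{WMD} provides convex restrictions of such problems by optimizing over closed-loop maps. It has been extended to continuous time \cite{DL} and to discrete-time systems on Hilbert spaces \cite{CLH}. McCurdy, Gusty and Jensen \cite{MGJ} treat the diffusion equation in continuous time and space. They implement the controller with the blocks $I-G\Phi^\psi$ and $G\Phi^u$, where $\Phi^\psi,\Phi^u$ are the closed-loop maps and $G$ is an auxiliary filter. Constraints on these blocks are convex without the speed condition of \cite{BV}. The selection of $G$ is left open in \cite{MGJ}. It has no effect on the unconstrained optimum, but it changes the constrained feasible set. This raises a question: \textit{at finite communication speed, which filters give a feasible problem, and how far is the convex design from the best controller with the same speed?}

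The main results are as follows. Expansions are for $c\to\infty$ on the unit circle, with the diffusivity and the cost weights fixed.
\begin{itemize}
\item At every finite speed, a first-order filter $s+g_\kappa$ is feasible exactly when $g_\kappa=a+\alpha\kappa^2$ with $a>0$ (Theorem~\ref{thm:feas}). The filter $s+1+\kappa^2$ of \cite{MGJ} is thus infeasible for this constraint unless $\alpha=1$.
\item The cost of the convex design is expanded in $1/c$ for the feasible first-order filters (Theorem~\ref{thm:sls}).
\item The optimal cost over all policies of speed $c$ is found through order $c^{-2}$. The infimum over first-order filters exceeds it by $2\alpha\|k\|^2/c^2+O(c^{-7/3})$ (Theorem~\ref{thm:main}).
\item A least-squares problem yields a filter whose design is within $O(c^{-3})$ of optimal (Proposition~\ref{prop:filter}).
\end{itemize}

Delay constraints that are not quadratically invariant have been approached through invariant subsets and supersets \cite{RM}, iterative improvement \cite{MD}, and information relaxation \cite{LB}. For diffusion, enlarging the allowed support to a quadratically invariant one removes the constraint, and so gives only the centralized cost as a lower bound. Delayed proportional feedback for spatially invariant systems is optimized in \cite{Bal}. Near-optimality of localized SLS is proved in \cite{ZM} for discrete-time networks, where the plant has finite speed. The distinction between constraining an implementation and constraining the closed loop appears in \cite{LH}. To our knowledge, neither the optimal finite-speed cost for diffusion nor the loss caused by its convex restriction has been computed before. Our lower bound uses the change of measure behind the Bou\'e--Dupuis formula \cite{BD}. Information-theoretic limits on signaling were used for Witsenhausen's problem in \cite{GPS}.

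\section{Notation \& Mathematical Preliminaries}

We represent the unit circle $\T$ by $(-\pi,\pi]$, so that $|\theta|$ is the distance to $0$. A causal, time- and spatially-invariant system is identified with its \emph{kernel}, a real distribution $f$ on $\mathbb{R}\times\T$ supported in $t\ge0$. Its \emph{symbol} is
\[
\hat f_\kappa(s)=\iint f(t,\theta)e^{-st-j\kappa\theta}\,d\theta\,dt,\qquad \kappa\in\mathbb{Z}.
\]
Composition is space-time convolution, written $*$ or by juxtaposition, and the identity has kernel $\delta$.

Let $\Ht=L^2((0,\infty)\times\T)$, with norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$. The $L^1$ norm on this domain is $\|\cdot\|_1$, and a subscript $\T$ refers to $L^2(\T)$. A system is in $\Hi$ if its symbol is holomorphic and bounded on ${\rm Re}(s)>0$, uniformly in $\kappa$. Adjoints are denoted by $\dagger$. If $f_1,f_2,f_3\in\Ht$ vanish for $t>\tau$, then $\|f_i\|_1\le\sqrt{2\pi\tau}\|f_i\|$, and Young's inequality gives
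\begin{equation}\label{eq:young}
|\ip{f_1}{f_2*f_3}|\le\sqrt{2\pi\tau}\,\|f_1\|\,\|f_2\|\,\|f_3\|.
\end{equation}

For a speed $c>0$, define the \emph{cone} and its exterior,
\[
\mathcal{C}=\{t\ge|\theta|/c\},\qquad \Omega=\{0<t<|\theta|/c\}.
\]
The largest delay is $\tau=\pi/c$. Let $\mathcal{S}_c$ be the set of kernels supported in $\mathcal{C}$, and let $\mathcal{D}$ be the set of smooth kernels with compact support in the interior of $\mathcal{C}$. Constants $C$ and $O(\cdot)$ terms depend only on the parameters $\alpha,\gamma$ below, unless stated otherwise.

\section{Problem Set Up}

\subsection{Diffusion Dynamics}
The plant is
\begin{equation}\label{eq:plant}
L\psi=u+w,\qquad L:=\partial_t-\alpha\partial_\theta^2,
\end{equation}
with cost density $\gamma^2\psi^2+u^2$ and $\alpha,\gamma>0$. The LQR is $u=-F\psi$ \cite{BPD,MGJ}, where $F$ is spatial convolution with $k(\theta)=\frac1{2\pi}\sum_\kappa\hat k_\kappa e^{j\kappa\theta}$ and
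\[
\hat k_\kappa=\lambda_\kappa-\alpha\kappa^2\in(0,\gamma],\qquad \lambda_\kappa=\sqrt{\alpha^2\kappa^4+\gamma^2}.
\]
The Riccati equation has the two equivalent forms
\begin{equation}\label{eq:ric}
\hat k_\kappa^2+2\alpha\kappa^2\hat k_\kappa=\gamma^2,\qquad 2\lambda_\kappa\hat k_\kappa=\gamma^2+\hat k_\kappa^2.
\end{equation}
We have $\hat k_\kappa=\gamma^2/(2\alpha\kappa^2)+O(\kappa^{-6})$ and $\sum_{\kappa\neq0}\kappa^{-2}e^{j\kappa\theta}=\pi^2/3-\pi|\theta|+\theta^2/2$. Hence $k$ is even and Lipschitz, it is $C^2$ with bounded derivatives on $\T\setminus\{0\}$, and $k'(\pi)=0$.

Let $\Lambda=L+F$. The LQR state response $\phi=\Lambda^{-1}$ has spatial Fourier coefficients $e^{-\lambda_\kappa t}$, and we put $h=F\phi$. Suppose that $\Phi^\psi,\Phi^u\in\Ht$ satisfy
\begin{equation}\label{eq:affine}
L\Phi^\psi-\Phi^u=\delta,
\end{equation}
and let $E=\Phi^u+F\Phi^\psi$. Then $\Phi^\psi=\phi+\phi*E$, and completing the square in each Fourier mode gives
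\begin{equation}\label{eq:square}
\gamma^2\|\Phi^\psi\|^2+\|\Phi^u\|^2=J_*+\|E\|^2,\qquad J_*:=k(0).
\end{equation}

Set $\mu(\theta)=|\theta|k(\theta)$ and $\Gamma(v)=\alpha\|v'\|_\T^2+\ip{v}{Fv}_\T$. Our expansions involve the three constants
\[
M_0=\|k\|_\T^2,\quad M_1=\int_\T|\theta|k^2\,d\theta,\quad M_2=\Gamma(\mu).
\]

\subsection{Optimal Control Formulations}
Following \cite[Lem.~3]{MGJ}, a filter $G$ is \emph{admissible} if $G^{-1},G^{-1}L\in\Hi$ and $s/\hat G_\kappa(s)\to1$ as $s\to\infty$ for each $\kappa$. The controller is implemented as
\begin{equation}\label{eq:impl}
v=\psi+(I-G\Phi^\psi)v,\qquad u=G\Phi^uv.
\end{equation}
With the constraint set $\mathcal{S}_c$, the convex problem of \cite[Sec.~VII]{MGJ} is
\begin{equation}\label{eq:sls}
\begin{aligned}
J_G(c)=\inf~~&\gamma^2\|\Phi^\psi\|^2+\|\Phi^u\|^2\\
{\rm s.t.}~~&\Phi^\psi,\Phi^u\in\Ht\cap\Hi\ \text{satisfy \eqref{eq:affine}},\\
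&I-G\Phi^\psi,\ G\Phi^u\in\mathcal{S}_c.
\end{aligned}
\end{equation}
The map from measurement noise to $u$ in \eqref{eq:impl} is $L\Phi^u$, so internal stability also requires $L\Phi^u\in\Hi$. The designs used for our upper bounds all have this property.

The benchmark for \eqref{eq:sls} restricts only the information available to the controller.

\begin{definition}
A \emph{policy of speed $c$} consists of a filtration $(\mathcal{F}_t)$ satisfying the usual conditions, an $(\mathcal{F}_t)$ space-time white noise $w$, and a progressive $L^2(\T)$-valued control $u$ with $\EE\int_0^T\|u\|_\T^2dt<\infty$ for all $T$. The state $\psi$ is the mild solution of \eqref{eq:plant} with $\psi(0)=0$, and signals vanish for $t<0$. For almost every $x=(t,\theta)$, the value $u(x)$ must be measurable with respect to the $\sigma$-field $\mathcal{I}_x$ generated by $\mathcal{F}_0$ and $\{(f*\psi)(x):f\in\mathcal{D}\}$.
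\end{definition}

Thus $u(x)$ may be any function of shared randomness and of the state in the backward cone of $x$. For random fields, let
\[
(y,y')_T=\frac1{2\pi T}\,\EE\int_0^T\ip{y}{y'}_\T\,dt,\qquad |y|_T^2=(y,y)_T.
\]
The optimal cost at speed $c$ is
\begin{equation}\label{eq:true}
J(c)=\inf\ \limsup_{T\to\infty}\big(\gamma^2|\psi|_T^2+|u|_T^2\big),
\end{equation}
where the infimum is over policies of speed $c$. When $\psi=\Phi^\psi*w$ and $u=\Phi^u*w$, this cost equals \eqref{eq:square} by the It\^o isometry.

\section{Closed-Loop Design with First-Order Filters}

An admissible filter is \emph{first order} if $\hat G_\kappa(s)=s+g_\kappa$, where $g_\kappa$ grows at most polynomially. The filter selected in \cite{MGJ} has $g_\kappa=1+\kappa^2$.

\subsection{Feasibility}

\begin{theorem}\label{thm:feas}
Let $0<c<\infty$ and let $G$ be a first-order filter. Then \eqref{eq:sls} is feasible if and only if $g_\kappa=a+\alpha\kappa^2$ for some $a>0$, that is, $G=L+a$.
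\end{theorem}
\begin{proof}
See Appendix~\ref{app:feas}.
\end{proof}

\begin{remark}
The proof also shows that no solution of \eqref{eq:affine} in $\Ht$ has $\Phi^\psi\in\mathcal{S}_c$. The usual SLS constraint, placed on the closed-loop maps themselves, is therefore infeasible at every finite speed.
\end{remark}

\subsection{Cost of the Convex Design}
Write $J_a(c)$ for $J_G(c)$ with $G=L+a$, and let $h_a=h-a\phi$. The feasible set is a Youla parameterization about the local feedback $u=-a\psi$.

\begin{lemma}\label{lem:param}
For $G=L+a$ with $a>0$, the feasible points of \eqref{eq:sls} are
\begin{equation}\label{eq:param}
\Phi^\psi=G^{-1}(\delta+Q),\qquad\Phi^u=Q-a\Phi^\psi,
\end{equation}
with $Q\in\Ht\cap\Hi\cap\mathcal{S}_c$. Restricting to $Q\in\mathcal{D}$ leaves the infimum unchanged and gives $L\Phi^u\in\Hi$. Moreover, $J_a(c)-J_*$ is the minimum of $\|E\|^2$ over $E\in\Ht$ such that
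\begin{equation}\label{eq:Econ}
E-h_a*E=h_a\quad\text{on }\Omega.
\end{equation}
\end{lemma}
\begin{proof}
At a feasible point, $Q:=G\Phi^\psi-\delta=\Phi^u+a\Phi^\psi$ lies in the stated set. Conversely, $G^{-1}\in\Ht\cap\Hi$, and \eqref{eq:param} satisfies \eqref{eq:affine}. Its blocks $I-G\Phi^\psi=-Q$ and $G\Phi^u=LQ-a\delta$ lie in $\mathcal{S}_c$. For $Q\in\mathcal{D}$, we get $L\Phi^u=G^{-1}L(LQ-a\delta)\in\Hi$.

Substituting $\Phi^\psi=\phi+\phi*E$ gives $Q=(\delta-h_a)*E-h_a$. The symbol of $\delta-h_a$ is $(s+a+\alpha\kappa^2)/(s+\lambda_\kappa)$, which is invertible in $\Hi$. Thus $E\mapsto Q$ is an affine homeomorphism of $\Ht$. The remaining claims follow from \eqref{eq:square} and the density of $\mathcal{D}$ in $\Ht\cap\mathcal{S}_c$.
\end{proof}

\begin{theorem}\label{thm:sls}
Fix $a_0>0$. As $c\to\infty$, uniformly for $0<a\le a_0$,
\begin{equation}\label{eq:Ja}
\begin{aligned}
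J_a(c)={}&J_*+\frac{M_1+a^2/\pi}{c}+\frac{M_2-\alpha M_0}{c^2}\\
&+O(ac^{-2}+c^{-5/2}),
\end{aligned}
\end{equation}
with a constant that may depend on $a_0$. Furthermore,
\begin{equation}\label{eq:Jinf}
\inf_{a>0}J_a(c)=J_*+\frac{M_1}{c}+\frac{M_2-\alpha M_0}{c^2}+O(c^{-5/2}).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sls}.
\end{proof}

The term $a^2/(\pi c)$ is the control energy that the local feedback spends on the part of the heat kernel outside the cone. The choice $a=1/c$ attains the expansion \eqref{eq:Jinf}.

\section{Comparison to Optimal Finite-Speed Control}

\subsection{Reduction to Least Squares}
Let $V$ be the closure of $\phi*\mathcal{D}$ in $\Ht$, and let $q$ be the orthogonal projection of $h$ onto $V^\perp$. Then
\begin{equation}\label{eq:LS}
D:=\|q\|^2=\inf_{f\in\mathcal{D}}\|h-\phi*f\|^2.
\end{equation}
This is the error in estimating the LQR input from the state in the backward cone, while the LQR is running. Define also
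\[
S=\ip{q}{q*q},\qquad \eta=\sqrt{2\pi\tau D}.
\]
If $y$ is smooth with compact support in $t>\tau$, then $\Lambda y\in\mathcal{D}$ and $y=\phi*\Lambda y$. So $V$ contains every element of $\Ht$ supported in $t\ge\tau$, and $q$ vanishes for $t>\tau$. Since $\|h(t)\|_\T^2\le M_0$,
\begin{equation}\label{eq:eta}
D\le\tau M_0,\quad \|q\|_1\le\eta=O(c^{-1}),\quad |S|\le\eta D.
\end{equation}

For a policy of speed $c$, put $e=u+F\psi$ and $\tilde w=w+e$. Then $\psi=\phi*\tilde w$ and $F\psi=h*\tilde w$, so
\begin{equation}\label{eq:split}
e=m+\xi,\quad \xi:=q*\tilde w,\quad m:=u+(h-q)*\tilde w.
\end{equation}
If $\tilde w$ were white noise, $\xi(x)$ would be independent of $\mathcal{I}_x$. Signaling can destroy this independence, and the next lemma bounds its effect.

\begin{lemma}\label{lem:signal}
For every policy of speed $c$ and almost every $x=(t,\theta)$ with $t\ge\tau$,
\[
\big(\EE[m(x)\xi(x)]\big)^2\le D\,\EE[m(x)^2]\ \EE\int_{t-\tau}^t\|e\|_\T^2\,dt'.
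\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:signal}.
\end{proof}

Let $J_{\rm lin}(c)$ be the infimal cost of the feedback laws $u=-f*\psi$ with $f\in\mathcal{D}$ and $\|h-\phi*f\|_1<1$.

\begin{proposition}\label{prop:reduce}
If $\eta\le1/4$, then
\begin{align*}
J(c)&\ge J_*+D+2S-8\eta^2D,\\
J(c)\le J_{\rm lin}(c)&\le J_*+D+2S+5\eta^2D.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\subsection{Asymptotic Solution}
The residual $q$ has a boundary layer of width $\epsilon=\alpha/c^2$ along the edge of the cone. With $\sigma=|\theta|/c-t$, define
\[
q_0(t,\theta)=k(\theta)\big(1-2e^{-\sigma/\epsilon}\big)\one_\Omega.
\]

\begin{lemma}\label{lem:layer}
As $c\to\infty$, we have $\|q-q_0\|=O(c^{-7/6})$ and
\begin{align}
D&=\frac{M_1}{c}-\frac{M_2+\alpha M_0}{c^2}+O(c^{-7/3}),\label{eq:D}\\
S&=\frac{M_2-\alpha M_0}{c^2}+O(c^{-5/2}).\label{eq:S}
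\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:layer}.
\end{proof}

These estimates combine to give the main result.

\begin{theorem}\label{thm:main}
As $c\to\infty$, the optimal cost over all policies of speed $c$ is
\begin{equation}\label{eq:Jc}
J(c)=J_*+\frac{M_1}{c}+\frac{M_2-3\alpha M_0}{c^2}+O(c^{-7/3}).
\end{equation}
For fixed $a>0$, $J_a(c)-J(c)\sim a^2/(\pi c)$. With the infimum taken over all first-order filters at each speed,
\begin{equation}\label{eq:gap}
\inf_GJ_G(c)-J(c)=\frac{2\alpha\|k\|_\T^2}{c^2}+O(c^{-7/3}).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:eta}, $\eta^2D=O(c^{-3})$. Proposition~\ref{prop:reduce} and Lemma~\ref{lem:layer} then give \eqref{eq:Jc}. The other claims follow from Theorems~\ref{thm:feas} and~\ref{thm:sls} by subtraction.
\end{proof}

\begin{remark}
The term $M_1/c$ is the integral of $k^2$ times the delay. So \eqref{eq:gap} is the cost of lengthening every delay by $2\alpha/c^2$. The state at the edge of the backward cone already carries information about disturbances just outside it. The designs \eqref{eq:param} cannot use this information beyond their local gain, since they have $\Phi^u=-a\Phi^\psi$ on $\Omega$.
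\end{remark}

\section{Implementation via a Speed-Dependent Filter}

The gap \eqref{eq:gap} can be removed within the architecture \eqref{eq:impl}.

\begin{proposition}\label{prop:filter}
For all sufficiently large $c$, there is $f\in\mathcal{D}$ such that $G=L+f$ is admissible and \eqref{eq:sls} has a feasible point with $L\Phi^u\in\Hi$ and cost at most $J(c)+O(c^{-3})$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:reduce}, choose $f\in\mathcal{D}$ such that $n=h-\phi*f$ has $\|n\|_1<1$ and $u=-f*\psi$ has the stated cost. Then $G=\Lambda(\delta-n)$, so $G^{-1}\in\Ht\cap\Hi$. Since $f\in\Hi$, we also have $G^{-1}L=\delta-G^{-1}f\in\Hi$ and $s/\hat G_\kappa(s)\to1$. The closed-loop maps $\Phi^\psi=G^{-1}$ and $\Phi^u=-fG^{-1}$ give the blocks $0$ and $-f$, which lie in $\mathcal{S}_c$. Finally, $L\Phi^u=-fG^{-1}L\in\Hi$.
\end{proof}

No nonconvex search is needed to find $f$. Appendix~\ref{app:reduce} obtains it from a near-minimizer of \eqref{eq:LS} by an explicit cutoff in time.

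\section{Conclusion}
Under a finite communication speed, the auxiliary filter of \cite{MGJ} determines both feasibility and performance. A first-order filter must match the diffusivity, and its constant term must vanish as $c\to\infty$ for the design to be optimal at order $c^{-1}$. An explicit loss of order $c^{-2}$ then remains, and a filter found by least squares removes it. The remainder exponent $7/3$ is not claimed to be sharp. The size of the gap at low speeds, and estimates that are uniform in the length of the circle, remain open.

\begin{thebibliography}{99}
\bibitem{BV} B. Bamieh and P. G. Voulgaris, ``A convex characterization of distributed control problems in spatially invariant systems with communication constraints,'' \emph{Syst. Control Lett.}, vol. 54, pp. 575--583, 2005.
\bibitem{RL} M. Rotkowitz and S. Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
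\bibitem{VBB} P. G. Voulgaris, G. Bianchini, and B. Bamieh, ``Optimal $H_2$ controllers for spatially invariant systems with delayed communication requirements,'' \emph{Syst. Control Lett.}, vol. 50, 2003.
\bibitem{FJ} M. Fardad and M. R. Jovanovi\'c, ``Design of optimal controllers for spatially invariant systems with finite communication speed,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{LD} A. Lamperski and J. C. Doyle, ``The $H_2$ control problem for quadratically invariant systems with delays,'' arXiv:1312.7724.
\bibitem{Wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{WMD} Y.-S. Wang, N. Matni, and J. C. Doyle, ``A system level approach to controller synthesis,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{DL} Y. Du and J. S. Li, ``Distributed continuous-time control via system level synthesis,'' arXiv:2410.08135.
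\bibitem{CLH} L. Conger, A. P. Leeman, and F. Hoffmann, ``Convex constrained controller synthesis for evolution equations,'' arXiv:2410.02658.
\bibitem{MGJ} A. McCurdy, A. Gusty, and E. Jensen, ``A system level approach to LQR control of the diffusion equation,'' arXiv:2510.05345.
\bibitem{RM} M. C. Rotkowitz and N. C. Martins, ``On the nearest quadratically invariant information constraint,'' arXiv:1109.6259.
\bibitem{MD} N. Matni and J. C. Doyle, ``A heuristic for sub-optimal $H_2$ decentralized control subject to delay in non-quadratically-invariant systems,'' in \emph{Proc. American Control Conf.}, 2013.
\bibitem{LB} W. Lin and E. Bitar, ``A convex information relaxation for constrained decentralized control design problems,'' arXiv:1708.03991.
\bibitem{Bal} L. Ballotta, J. Arbelaiz, V. Gupta, L. Schenato, and M. R. Jovanovi\'c, ``The role of communication delays in the optimal control of spatially invariant systems,'' arXiv:2509.09269.
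\bibitem{ZM} C. Zhou and J. Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699.
\bibitem{LH} J. S. Li and D. Ho, ``Separating controller design from closed-loop design: A new perspective on system-level controller synthesis,'' in \emph{Proc. American Control Conf.}, pp. 3529--3534, 2020.
\bibitem{BD} M. Bou\'e and P. Dupuis, ``A variational representation for certain functionals of Brownian motion,'' \emph{Ann. Probab.}, vol. 26, 1998.
\bibitem{GPS} P. Grover, S. Y. Park, and A. Sahai, ``Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{BPD} B. Bamieh, F. Paganini, and M. A. Dahleh, ``Distributed control of spatially invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. Cambridge Univ. Press, 2014.
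\end{thebibliography}

\begin{appendix}

\subsection{Preliminary Estimates}
Let $W=\int_\T\theta^2k\,Fk\,d\theta$. By \eqref{eq:ric}, $Fk=2\alpha k''$ away from $0$. Integrating by parts with $k'(\pi)=0$,
\[
W=-2\alpha\int_\T(2\theta kk'+\theta^2k'^2)\,d\theta=2\alpha(M_0-\|\mu'\|_\T^2).
\]
Therefore
\begin{equation}\label{eq:W}
\ip{\mu}{F\mu}_\T-W/2=M_2-\alpha M_0.
\end{equation}

Let $p(t,\theta)=(4\pi\alpha t)^{-1/2}e^{-\theta^2/(4\alpha t)}$, and let $p_\T$ be its periodization. Since $L\phi=\delta-h$, we have $\phi=p_\T-p_\T*h$. Also $|h|\le k(0)$, because $\hat k_\kappa>0$. Hence, uniformly for $0<t\le1$ and $|\theta|\le\pi$,
\begin{equation}\label{eq:phi}
\phi=p+O(t).
\end{equation}
By \eqref{eq:ric}, $\partial_th=-(\gamma^2\phi+Fh)/2$. Since $\sum_\kappa\hat k_\kappa^2\lambda_\kappa<\infty$, we have $Fh=Fk+O(t)$ uniformly. Thus
\begin{equation}\label{eq:h}
h=k-\frac t2Fk-\frac{\gamma^2}2\int_0^tp(t',\theta)\,dt'+O(t^2).
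\end{equation}
In particular, $|h-k|\le C\sqrt t$.

Over the region $\{t>0,\ |\theta|>ct\}$ of the plane, the substitution $\theta=vt$ gives
\[
\iint p^2=\int_{|v|>c}\frac{dv}{2\pi v^2}=\frac1{\pi c},\qquad \iint p=\frac{2\alpha}{c^2}.
\]
The part with $|\theta|>\pi$ is exponentially small in $c$. With \eqref{eq:phi}, this yields
\begin{equation}\label{eq:phiO}
\|\one_\Omega\phi\|_1=O(c^{-2}),\quad\|\one_\Omega\phi\|^2=\frac1{\pi c}+O(c^{-3}).
\end{equation}
The integral over $\Omega$ of $\int_0^tp\,dt'$ is at most $\tau\|\one_\Omega p\|_1=O(c^{-3})$. Since $h$ is bounded, \eqref{eq:h} gives
\begin{equation}\label{eq:hO}
\begin{aligned}
\|\one_\Omega h\|^2&=\iint_\Omega(k^2-t\,k\,Fk)+O(c^{-3})\\
&=M_1/c-W/(2c^2)+O(c^{-3}).
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
\begin{proof}
For $a>0$, the filter $G=L+a$ is admissible, and $\Phi^\psi=G^{-1}$, $\Phi^u=-aG^{-1}$ is feasible.

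Conversely, take a feasible point for a first-order filter. Constants in this proof may depend on that point. By \eqref{eq:affine}, $G=L(G\Phi^\psi)-G\Phi^u$, so $G\in\mathcal{S}_c$. The kernel of $G-\partial_t$ is supported in $t=0$, and $\mathcal{C}$ meets $t=0$ only at the origin. A distribution supported at one point is a finite sum of derivatives of a delta. Hence $G=L+P(\partial_\theta)$ for a real polynomial $P$. As $G\Phi^\psi$ vanishes on $\Omega$,
\begin{equation}\label{eq:Pd}
P(\partial_\theta)\Phi^\psi=-\Phi^u\quad\text{on }\Omega.
\end{equation}

Suppose that $P$ has degree $N\ge1$ and leading coefficient $P_N$. Fix $\chi\in C_c^\infty((0,\infty)^2)$ and put $\chi_r(t,\theta)=r^{-2}\chi(t/r^2,\theta/r)$. For small $r$, this function is supported in $\Omega$, and
\[
\|\chi_r\|=O(r^{-1/2}),\qquad\|P(-\partial_\theta)\chi_r\|=O(r^{-N-1/2}).
\]
We have $\Phi^\psi=\phi+\phi*E$ and $\|(\phi*E)(t)\|_\T\le\sqrt t\,\|E\|$. By \eqref{eq:phi}, $\Phi^\psi-p$ has $L^2$ norm $O(r^2)$ on the support of $\chi_r$. The scaling $p(r^2t,r\theta)=r^{-1}p(t,\theta)$ now gives, as $r\to0$,
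\begin{equation}\label{eq:blow}
r^N\ip{\Phi^\psi}{P(-\partial_\theta)\chi_r}\to P_N\iint\chi\,\partial_\theta^Np.
\end{equation}
By \eqref{eq:Pd}, the left side is $O(r^{N-1/2})$, which tends to zero. Since $\chi$ is arbitrary, $\partial_\theta^Np$ vanishes on the open quadrant, which is false. So $P$ is a constant $a$, and $G^{-1}\in\Hi$ forces $a>0$.

The limit \eqref{eq:blow} also holds with $P=1$, for any solution of \eqref{eq:affine} in $\Ht$. This shows that $\Phi^\psi$ cannot vanish on $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sls}}\label{app:sls}
\begin{proof}
Let $\Pi:\Ht\to L^2(\Omega)$ be restriction, and extend functions on $\Omega$ by zero. Put $y_a=\Pi h_a$ and $R_aE=\Pi(h_a*E)$. Then \eqref{eq:Econ} reads $(\Pi-R_a)E=y_a$. The spatial Fourier coefficients of $h_a(t)$ are bounded by $\gamma+a$, and only $t\le\tau$ enters $R_a$. Thus
\[
\|R_a\|\le(\gamma+a)\tau,\qquad\|R_a-R_0\|\le a\tau.
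\]

Let $a\le a_0$. By \eqref{eq:phiO} and \eqref{eq:hO}, $\|y_a\|=O(c^{-1/2})$ and $\|y_a-y_0\|=O(ac^{-1/2})$. The least-norm formula and a Neumann series give
\begin{align*}
J_a(c)-J_*&=\ip{y_a}{[(\Pi-R_a)(\Pi-R_a)^\dagger]^{-1}y_a}\\
&=\|y_a\|^2+2\ip{y_a}{R_ay_a}+O(c^{-3})\\
&=\|y_a\|^2+2\ip{y_0}{h*y_0}+O(ac^{-2}+c^{-3}).
\end{align*}
By \eqref{eq:phiO}, \eqref{eq:hO} and $|h|\le k(0)$,
\[
\|y_a\|^2=\frac{M_1+a^2/\pi}{c}-\frac{W}{2c^2}+O(ac^{-2}+c^{-3}).
\]
The $L^2$ norm of $h-k$ on $0<t<\tau$ is $O(c^{-1})$. By \eqref{eq:young}, replacing $h$ by $k$ in all three factors of $2\ip{y_0}{h*y_0}$ costs $O(c^{-5/2})$. The result is
\[
2\iint_{\T^2}k(\theta)k(\theta')k(\theta-\theta')A(\theta,\theta')\,d\theta\,d\theta',
\]
where $A(\theta,\theta')$ is the area of $\{0<t'<t<|\theta|/c,\ t'<|\theta'|/c\}$. Since $A(\theta,\theta')+A(\theta',\theta)=|\theta||\theta'|/c^2$, this equals $\ip{\mu}{F\mu}_\T/c^2$. Now \eqref{eq:W} gives \eqref{eq:Ja}.

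Since $a^2/(\pi c)-Ca/c^2\ge-\pi C^2/(4c^3)$, the expansion \eqref{eq:Jinf} holds for the infimum over $a\le a_0$. It remains to exclude larger $a$. For large $c$, we have $\|\one_\Omega\phi\|\ge1/(2\sqrt c)$ and $\|y_0\|\le\sqrt{\pi M_0/c}$. For every $a>0$, a solution of \eqref{eq:Econ} therefore satisfies
\[
\sqrt c\,\|E\|\ge\frac{a/2-\sqrt{\pi M_0}}{1+(\gamma+a)\tau}.
\]
The right side increases with $a$. Choose $a_0$ such that $a_0/2-\sqrt{\pi M_0}=2\sqrt{M_1}$. For large $c$, every $a\ge a_0$ then has $J_a(c)-J_*\ge2M_1/c$, and so does not affect the infimum.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}\label{app:signal}
\begin{proof}
Fix $x$ such that $u(x)$ is square integrable and $\mathcal{I}_x$-measurable. The map $v\mapsto(v*\tilde w)(x)$ is continuous from $\Ht$ to the square-integrable random variables. Since $f*\psi=(\phi*f)*\tilde w$, the field $\mathcal{I}_x$ is generated by $\mathcal{F}_0$ and the variables $(v*\tilde w)(x)$, $v\in V$. In particular, $m(x)$ is $\mathcal{I}_x$-measurable, because $h-q\in V$.

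Recall that $V$ contains every element of $\Ht$ supported in $[\tau,\infty)\times\T$. These elements give $\mathcal{F}_{t-\tau}$-measurable variables. Let $(v_i)$ be an orthonormal basis of their orthogonal complement in $V$. The $v_i$ and $q$ are supported in $[0,\tau]\times\T$, and $v_i\perp q$. Almost surely,
\[
m(x)=\Theta\big(\omega,((v_i*\tilde w)(x))_i\big)
\]
for a map $\Theta$ that is $\mathcal{F}_{t-\tau}\otimes{\rm Borel}$ measurable. For $\beta\in\mathbb{R}$, let
\[
X=\beta\,m(x)\xi(x)-\tfrac12\beta^2D\,m(x)^2.
\]

We use Girsanov's theorem \cite[Ch.~10]{DZ}: if $y$ is progressive and $\int\|y\|_\T^2dt'$ is bounded, then
\[
\rho(y)=\exp\Big(-\iint y\,dw-\tfrac12\int\|y\|_\T^2\,dt'\Big)
\]
is a probability density under which $w+y$ is an $(\mathcal{F}_t)$ white noise.

Let $e_\infty=e\one_{[t-\tau,t]}$, and let $e_N$ be $e_\infty$ switched off when its energy reaches $N$. Define $X_N$ as $X$, with the same $\Theta$ but with $w+e_N$ in place of $\tilde w$. Under $\rho(e_N)$, the variable $(q*(w+e_N))(x)$ is centered Gaussian with variance $D$. It is independent of the $\sigma$-field generated by $\mathcal{F}_{t-\tau}$ and the $(v_i*(w+e_N))(x)$. Hence $\EE[\rho(e_N)e^{X_N}]=1$.

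Almost surely $e_N=e_\infty$ for all large $N$, so Fatou's lemma gives $\EE[\rho(e_\infty)e^X]\le1$. Both $X$ and $\log\rho(e_\infty)$ are integrable, and Jensen's inequality yields
\[
\EE X\le\tfrac12\,\EE\int_{t-\tau}^t\|e\|_\T^2\,dt'.
\]
This holds for every $\beta$. The discriminant condition for this quadratic in $\beta$ is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}
\begin{proof}
\emph{Lower bound.} Take a policy of finite cost $\bar J$. It\^o's formula in each Fourier mode, with \eqref{eq:ric}, gives
\[
\gamma^2|\psi|_T^2+|u|_T^2=J_*+|e|_T^2-\frac{\EE\ip{\psi(T)}{F\psi(T)}_\T}{2\pi T}.
\]
As $|\psi|_T$ is bounded for large $T$, so is $\EE\|\psi(T)\|_\T^2$ along some sequence $T\to\infty$. Along a subsequence, $|e|_T^2\to\Delta\le\bar J-J_*$. We work along this subsequence.

Let $\xi_0=q*w$. The It\^o isometry gives $|\xi_0|_T^2\to D$ and $(\xi_0,q*\xi_0)_T\to S$. Young's inequality gives $|q*y|_T\le\eta|y|_T$ for any random field $y$. In particular, $|\xi|_T$ and $|m|_T$ are bounded. By \eqref{eq:split}, $\xi=\xi_0+q*e$ and $e=\xi_0+m+q*e$. Hence
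\begin{align*}
|\xi|_T^2&\ge|\xi_0|_T^2+2(\xi_0,q*e)_T\\
&\ge D+2S-2\eta\sqrt D\,|m|_T-2\eta^2\sqrt{D\Delta}-o(1).
\end{align*}
Next, average Lemma~\ref{lem:signal} over $x$ and apply the Cauchy--Schwarz inequality. The times $t<\tau$ contribute $O(1/T)$, and the average energy in a window of length $\tau$ is at most $2\pi\tau|e|_T^2$. Thus
\[
|(m,\xi)_T|\le\eta\sqrt\Delta\,|m|_T+o(1).
\]
Insert both bounds into $|e|_T^2=|\xi|_T^2+|m|_T^2+2(m,\xi)_T$ and minimize over $|m|_T$:
\[
\Delta\ge D+2S-\eta^2\big[2\sqrt{D\Delta}+(\sqrt D+\sqrt\Delta)^2\big].
\]
If $\Delta\ge D+2S$, there is nothing to prove. Otherwise $\Delta\le3D/2$ by \eqref{eq:eta}, and the bracket is at most $8D$.

\emph{Upper bound.} Let $f\in\mathcal{D}$, and suppose that $n=h-\phi*f$ has $\|n\|_1<1$. Since $L+f=\Lambda(\delta-n)$, the law $u=-f*\psi$ has $\Phi^\psi=\phi+\phi*E$ with $E=(\delta-n)^{-1}n$. It is a policy of speed $c$ with cost $J_*+\|E\|^2$.

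Take $f_i\in\mathcal{D}$ with $n_i=h-\phi*f_i\to q$ in $\Ht$. Each $n_i$ is smooth for $t>0$, where $\Lambda n_i=-f_i$. Let $\chi(t)\in[0,1]$ be smooth, equal to $1$ for $t\le2\tau$ and to $0$ for $t\ge3\tau$. Then
\[
\tilde f_i:=\chi f_i-\chi'n_i\in\mathcal{D},\qquad h-\phi*\tilde f_i=\chi n_i,
\]
as is seen by applying $\Lambda$. Since $\chi q=q$, we have $\chi n_i\to q$ in $\Ht$, and also in $L^1$ because the supports are bounded. Thus $\|\chi n_i\|_1<1$ eventually, and the costs converge to $J_*+\|(\delta-q)^{-1}q\|^2$.

Write $(\delta-q)^{-1}q=q+q*q+r$. The Neumann series gives $\|r\|\le\eta^2\sqrt D/(1-\eta)$ and $\|q*q+r\|\le\eta\sqrt D/(1-\eta)$. The squared norm is therefore at most
\[
D+2S+\Big(\frac2{1-\eta}+\frac1{(1-\eta)^2}\Big)\eta^2D,
\]
and the coefficient is less than $5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}
\begin{proof}
\emph{Step 1: the space $V^\perp$.} Let $L^\dagger=-\partial_t-\alpha\partial_\theta^2$ and $\Lambda^\dagger=L^\dagger+F$. For $y\in\Ht$, the equation $\Lambda^\dagger z=y$ has a unique solution in $\Ht$. In each spatial mode it is $z_\kappa(t)=\int_t^\infty e^{-\lambda_\kappa(t'-t)}y_\kappa(t')\,dt'$. Computing mode by mode gives
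\[
\ip{y}{\phi*f}=\ip{z}{f},\qquad\ip{y}{h}=\ip{z(0)}{k}_\T,
\]
\begin{equation}\label{eq:energy}
\|y\|^2=\|z_t\|^2+\alpha^2\|z_{\theta\theta}\|^2+\gamma^2\|z\|^2+\Gamma(z(0)).
\end{equation}
Hence $V^\perp=\Lambda^\dagger Z$, where $Z$ consists of the $z$ with $z,z_t,z_{\theta\theta}\in\Ht$ that vanish on $\mathcal{C}$.

\emph{Step 2: the projection of $q_0$.} Let $z\in Z$ with $\|\Lambda^\dagger z\|=1$, and put $\nu(\theta)^2=\int z_t^2\,dt$. By \eqref{eq:energy}, $\|\nu\|_\T\le1$ and $\|z_{\theta\theta}\|\le1/\alpha$. Integrating from the cone, once in $t$ or twice in $\theta$, gives
\begin{equation}\label{eq:zb}
\begin{aligned}
|z(t,\theta)|&\le\sigma^{1/2}\nu(\theta),&&0\le t\le|\theta|/c,\\
|z(t,\pi)|&\le(\pi-ct)^{3/2}\|z_{\theta\theta}(t)\|_\T,&&0<t<\tau,
\end{aligned}
\end{equation}
for almost every $\theta$ and $t$, respectively. In particular, $\|z\|\le\tau$, so $\ip{q_0}{Fz}=O(c^{-3/2})$. For $t>0$, $z(t,\cdot)$ vanishes near the kink of $k$. Integration by parts thus gives
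\begin{align*}
\ip{k\one_\Omega}{L^\dagger z}&=\ip{k}{z(0)}_\T-\alpha\iint_\Omega k''z\\
&=\ip{h}{\Lambda^\dagger z}+O(c^{-3/2}).
\end{align*}

Let $b=ke^{-\sigma/\epsilon}\one_\Omega$, so that $q_0=k\one_\Omega-2b$. The function $e^{-\sigma/\epsilon}$ solves the diffusion equation for $0<|\theta|<\pi$. So in $\Omega$, away from $\theta=\pi$, the classical derivatives satisfy $|Lb|\le Cc\,e^{-\sigma/\epsilon}$. Across $\theta=\pi$, $b_\theta$ jumps by $2cb/\alpha$. Therefore
\begin{align*}
\ip{b}{L^\dagger z}={}&\ip{b(0)}{z(0)}_\T+\iint_\Omega(Lb)z\\
&-2c\int_0^\tau b(t,\pi)z(t,\pi)\,dt.
\end{align*}
By \eqref{eq:zb} and the Cauchy--Schwarz inequality, the three terms are bounded by constant multiples of
\[
\Big(\int_\T\frac{|\theta|}{c}e^{-2c|\theta|/\alpha}d\theta\Big)^{1/2},\qquad c\,\epsilon^{3/2},\qquad c^{5/2}\epsilon^2.
\]
Each is $O(c^{-3/2})$. We conclude that $\ip{q_0-h}{\Lambda^\dagger z}=O(c^{-3/2})$ uniformly in $z$. With $\Pi_\perp$ the projection onto $V^\perp$, this says
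\begin{equation}\label{eq:proj}
\|\Pi_\perp q_0-q\|=O(c^{-3/2}).
\end{equation}

\emph{Step 3: an element of $V^\perp$ near $q_0$.} Let $\ell=c^{-2/3}$ and $B=\{|\theta|>\pi-\ell\}$. Round off the distance function on the arc $B$ by setting
\[
d(\theta)=|\theta|-(|\theta|-\pi+\ell)_+^2/(2\ell).
\]
Then $0\le|\theta|-d\le\ell\one_B$. Away from $0$, $d$ is $C^{1,1}$ with $|d'|\le1$ and $|d''|\le\ell^{-1}\one_B$. Define
\begin{gather*}
\zeta(r)=(r-1+e^{-r})\one_{r>0},\\
z=\epsilon k\,\zeta(r),\qquad r=(d/c-t)/\epsilon.
\end{gather*}
As $\zeta$ is $C^{1,1}$ and $d\le|\theta|$, we have $z\in Z$. Also $\|z\|=O(c^{-3/2})$, and
\begin{gather*}
z_t=-k\zeta',\qquad\alpha z_{\theta\theta}=kd'^2\zeta''+U,\\
U=\alpha\epsilon k''\zeta+\alpha(2k'd'+kd'')\zeta'/c.
\end{gather*}
Here $|U|\le Cc^{-1}(1+\ell^{-1}\one_B)\one_\Omega$, so $\|U\|^2=O(c^{-3}/\ell)=O(c^{-7/3})$. Put
\[
y=\Lambda^\dagger z=k(\zeta'-d'^2\zeta'')-U+Fz.
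\]
The first term equals $q_0$ for $\theta\notin B$. For $\theta\in B$, its squared $L^2(dt)$ distance from $q_0$ is $O(\ell/c+\epsilon)$. Since $\ell^2/c=c^{-7/3}$, we get $\|y-q_0\|=O(c^{-7/6})$. As $y\in V^\perp$, \eqref{eq:proj} gives $\|y-q\|=O(c^{-7/6})$. The bound on $\|q-q_0\|$ follows.

\emph{Step 4: expansion of $D$.} Since $\ip{q}{y}=\ip{h}{y}$,
\begin{equation}\label{eq:dual}
D=2\ip{k}{z(0)}_\T-\|y\|^2+\|q-y\|^2.
\end{equation}
We have $z(0)=k\,(d/c-\epsilon+\epsilon e^{-cd/\alpha})$. For $r>0$, $\int_0^r\zeta'^2=r-\frac32+O(e^{-r})$ and $\int_0^r\zeta''^2=\frac12+O(e^{-r})$. The pointwise bound on $U$ gives $\ip{kd'^2\zeta''}{U}=O(c^{-3})$. Finally, $cz(0)$ is uniformly Lipschitz, and $cz(0)-\mu$ and its derivative are $O(\ell)$ in $L^1(\T)$. Up to errors $O(c^{-7/3})$, therefore,
\begin{align*}
\ip{k}{z(0)}_\T&=M_1/c-\epsilon M_0,\\
\|z_t\|^2&=M_1/c-\tfrac32\epsilon M_0,\\
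\alpha^2\|z_{\theta\theta}\|^2&=\tfrac12\epsilon M_0,\\
\gamma^2\|z\|^2+\Gamma(z(0))&=M_2/c^2.
\end{align*}
Substitution into \eqref{eq:energy} and \eqref{eq:dual} proves \eqref{eq:D}.

\emph{Step 5: expansion of $S$.} Since $\|b\|=O(c^{-1})$, we have $\|q-k\one_\Omega\|=O(c^{-1})$. By \eqref{eq:young} and a rescaling of time,
\[
S=\frac1{c^2}\iint_{\T^2}k(\theta)k(\theta')k(\theta+\theta')\,A\,d\theta\,d\theta'+O(c^{-5/2}).
\]
Here $A$ is the area of $\{0<t_1<d_1,\ 0<t_2<d_2,\ t_1+t_2<d_3\}$, with $(d_1,d_2,d_3)=(|\theta|,|\theta'|,|\theta+\theta'|)$. Because $d_3\le d_1+d_2$,
\[
2A=d_3^2-(d_3-d_1)_+^2-(d_3-d_2)_+^2.
\]
The weight $k(\theta)k(\theta')k(\theta+\theta')\,d\theta\,d\theta'$ is invariant under permutations of $(\theta,\theta',-\theta-\theta')$. Under the integral, $2A$ may thus be replaced by $d_1^2-(d_1-d_2)^2$, and then by $2d_1d_2-d_1^2$. The integral equals $\ip{\mu}{F\mu}_\T-W/2$, and \eqref{eq:W} gives \eqref{eq:S}.
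\end{proof}

\end{appendix}
\end{document}
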